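\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Analysis of $\ell_0$ Robust Mean Estimation via Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Liu, Deshmukh and Veeravalli that discarding as few points as possible, subject to a second moment constraint, gives an order optimal robust estimate of the mean. We prove it using only a rank-one matrix identity, Markov's inequality and the Cauchy--Schwarz inequality. Matrix concentration is replaced by an explicit recursion that assigns a weight to each clean sample. The proof is self-contained, improves the constants in the error bound, and lowers the required sample size from order $(d\log d)/\epsilon$ to $800\,d/\epsilon$.
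\end{abstract}

\section{Introduction}

Robust mean estimation asks for the mean of a distribution on $\mathbb{R}^d$, given $n$ samples of which an adversary has replaced a fraction $\alpha$. Starting with~\cite{DKK16,LRV}, many estimators have worked by looking for a large part of the data with small empirical covariance. Liu, Deshmukh and Veeravalli~\cite{LDV} cast this search as an $\ell_0$ minimization problem that needs no knowledge of $\alpha$. Their main result~\cite[Theorem~1]{LDV} treats distributions with covariance at most $\sigma^2 I$. It says that with order $(d\log d)/\epsilon$ samples, the resulting estimate is within $O(\sigma\sqrt{\alpha+\epsilon})$ of the average of the inliers.

The proof in~\cite{LDV} imports two results. One is that bounded covariance implies resilience~\cite{SCV}. The other, which carries the difficulty, is that the clean samples lying in a ball around the mean have bounded empirical covariance~\cite[Lemma~A.18]{DKK17}. That lemma rests on the matrix Chernoff inequality, and thus on a trace inequality such as Lieb's concavity theorem~\cite{Tropp}. The later version~\cite{DLV} allows corruption levels up to $1/2$ by using a sharp comparison of means from~\cite[Lemma~2.2]{ZJS}, but it keeps the ball and the factor $\log d$. Related stability theorems have been proved with empirical processes. Diakonikolas, Kane and Pensia~\cite{DKP} combine minimax duality with the Talagrand and matrix Bernstein inequalities. Oliveira, Rico and Thompson~\cite{ORT} use counting and truncation processes to obtain rates with no logarithmic loss. These two works also give sub-Gaussian confidence bounds, which we do not pursue. In view of~\cite{ORT}, we do not claim the logarithm-free rate as new; our subject is the proof.

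Our argument belongs to the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, which Srivastava and Vershynin~\cite{SV} applied to random samples. The closest earlier work is that of Charikar, Steinhardt and Valiant~\cite[Proposition~B.1]{CSV} (see also~\cite{SCV}), who use a barrier to prune a sample under a second moment assumption. Their covariance bound grows like $\sigma^2/\epsilon$ when a fraction $\epsilon$ is pruned, whereas the theorem of~\cite{LDV} needs $\frac32\sigma^2$. The idea of controlling the barrier only in expectation comes from randomized sparsification~\cite{LS,CMP}. Our variation is to \emph{shrink} every sample instead of accepting or rejecting it, by a factor that cancels the denominator in the Sherman--Morrison formula.

Lastly, we compare two averages through the points they have in common. This idea is taken from~\cite{SCV} and is also used in~\cite{LDV}; we only add weights to it.

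\paragraph{Contributions}
\begin{itemize}
\item We show in a few lines that weights close to $1$ bring the second moment matrix of independent samples under a fixed bound (Lemma~\ref{lem:weights}). The samples need not be bounded or truncated.
\item From this one lemma we prove~\cite[Theorem~1]{LDV}, with the same range of parameters, the same inliers and the same success probability, but with fewer samples and a smaller error bound. No result cited above is used in the proof.
\item The same computation bounds the distance to the population mean, which recovers~\cite[Corollary~1]{LDV}.
\end{itemize}

\section{Objective function}

We first recall the setting of~\cite{LDV}. Let $P$ be a distribution on $\mathbb{R}^d$ with mean $\bm x^*$ and covariance matrix $\Sigma\preceq\sigma^2I$, where $\sigma>0$. Write $[n]=\{1,\dots,n\}$.

\begin{definition}[$\alpha$-corrupted samples]
Draw $\tilde{\bm y}_1,\dots,\tilde{\bm y}_n$ independently from $P$. After seeing them, an adversary picks $C\subseteq[n]$ with $|C|\le\alpha n$ and outputs any $\bm y_1,\dots,\bm y_n\in\mathbb{R}^d$ such that $\bm y_i=\tilde{\bm y}_i$ for $i\notin C$. For nonempty $W\subseteq[n]$ we put $\bar{\bm y}_W=\frac1{|W|}\sum_{i\in W}\bm y_i$.
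\end{definition}

\begin{definition}[Inliers]
Given a tolerance $\epsilon>0$, the set of inliers and its average are
\[
T=\left\{i\notin C:\ \|\tilde{\bm y}_i-\bm x^*\|_2\le\sigma\sqrt{40d/\epsilon}\right\},
\qquad \bar{\bm x}^*=\bar{\bm y}_T .
\]
\end{definition}

The objective of~\cite{LDV} is
\begin{equation}\label{obj}
\min_{\bm h\in[0,1]^n,\ \bm x\in\mathbb{R}^d}\|\bm h\|_0
\quad\text{s.t.}\quad
\sum_{i=1}^n(1-h_i)(\bm y_i-\bm x)(\bm y_i-\bm x)^\top\preceq c_1^2n\sigma^2I,
\end{equation}
where $\|\bm h\|_0$ counts the nonzero entries of $\bm h$. The \emph{estimate} given by a feasible pair $(\bm h,\bm x)$ is the average of the points it retains:
\begin{equation}\label{estimate}
\hat{\bm x}=\bar{\bm y}_S,\qquad S=\{i:h_i=0\}.
\end{equation}
This is the convention used in the proof and the algorithm of~\cite{LDV}; see Remark~\ref{rem:statement}.

The following lemma is the only tool that we need.

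\begin{lemma}\label{lem:weights}
Let $\bm z_1,\dots,\bm z_n$ be independent random vectors in $\mathbb{R}^d$ with $\E\,\bm z_i\bm z_i^\top\preceq I$, and let $u>0$. There are $q_1,\dots,q_n\ge0$, depending only on these vectors, such that $\E q_i\le d/u$ for each $i$ and, for every outcome,
\[
\sum_{i=1}^n\frac{\bm z_i\bm z_i^\top}{1+q_i}\preceq(n+u)I .
\]
\end{lemma}

\begin{proof}
Start from $A_0=uI$. Given $A_{i-1}\succ0$, define
\[
K_i=(A_{i-1}+I)^{-1},\qquad
q_i=\bm z_i^\top K_i\bm z_i,\qquad
A_i=A_{i-1}+I-\frac{\bm z_i\bm z_i^\top}{1+q_i}.
\]
Multiplying out gives
$A_i(K_i+K_i\bm z_i\bm z_i^\top K_i)=I+\big(1-\frac1{1+q_i}-\frac{q_i}{1+q_i}\big)\bm z_i\bm z_i^\top K_i=I$. Hence
\[
A_i^{-1}=K_i+K_i\bm z_i\bm z_i^\top K_i\succ0,
\]
and the recursion continues. At the end $A_n\succ0$, which gives the matrix inequality.

The matrix $K_i$ lies between $0$ and $I$ and is independent of $\bm z_i$. Therefore
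\[
\E A_i^{-1}\preceq\E\,(K_i+K_i^2)\preceq\E A_{i-1}^{-1},
\]
where the second step applies $\frac1{a+1}+\frac1{(a+1)^2}\le\frac1a$ to the eigenvalues $a$ of $A_{i-1}$. It follows that $\E K_i\preceq\E A_{i-1}^{-1}\preceq I/u$, and by independence $\E q_i\le\E\|\bm z_i\|_2^2/u\le d/u$.
\end{proof}

The weights will be used twice. The points with small $q_i$ form a sparse feasible solution of~\eqref{obj}, and the bound on $\sum_i q_i$ limits how far the other points can move an average.

\begin{theorem}\label{thm:main}
Let $\alpha,\epsilon>0$ satisfy $\alpha+\epsilon<1/3$, let $c_1\ge\sqrt{3/2}$, and take $n\ge800\,d/\epsilon$ samples from $P$ that are $\alpha$-corrupted. With probability at least $0.95$, both of the following hold.
\begin{enumerate}
\item[(i)] Every global minimizer $(\bm h,\bm x)$ of~\eqref{obj} has $\|\bm h\|_0\le(\alpha+\epsilon)n$.
\item[(ii)] For every feasible $(\bm h,\bm x)$ with $\|\bm h\|_0\le(\alpha+\epsilon)n$, and so for every global minimizer, the estimate~\eqref{estimate} satisfies
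\[
\|\hat{\bm x}-\bar{\bm x}^*\|_2\le(3+2.2c_1)\,\sigma\sqrt{\alpha+\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Translate and rescale so that $\bm x^*=\bm0$ and $\sigma=1$, and put $\gamma=\alpha+\epsilon$. Lemma~\ref{lem:weights}, applied to the clean samples with $u=n/4$, gives
\begin{equation}\label{weighted}
\sum_{i=1}^n\frac{\tilde{\bm y}_i\tilde{\bm y}_i^\top}{1+q_i}\preceq\frac54nI
\end{equation}
and $\E\sum_iq_i\le4d\le\epsilon n/200$. Since $\E\|\tilde{\bm y}_i\|_2^2\le d$, we also have $\Pr(\|\tilde{\bm y}_i\|_2^2>40d/\epsilon)\le\epsilon/40$. By Markov's inequality, each of the events
\begin{equation}\label{events}
\sum_{i=1}^nq_i\le\frac{\epsilon n}5,
\qquad\qquad
\big|\{i:\|\tilde{\bm y}_i\|_2^2>40d/\epsilon\}\big|\le\epsilon n
\end{equation}
fails with probability at most $1/40$. Assume that both occur.

(i) At most $\epsilon n$ indices have $q_i>1/5$. Set $h_i=1$ on these indices and on $C$, set $h_i=0$ elsewhere, and take $\bm x=\bm0$. By~\eqref{weighted}, the matrix in~\eqref{obj} is at most $\frac65\cdot\frac54nI=\frac32nI$. So this pair is feasible, and the minimum is at most $\gamma n$.

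(ii) Each of $S$ and $T$ omits at most $\gamma n<n/3$ indices, so $U=S\cap T$ has $|U|\ge n/3$. For $W=S$ or $W=T$, let $b_i=\mathbf 1\{i\in U\}/|U|-1/|W|$ for $i\in W$. Then $\bar{\bm y}_U-\bar{\bm y}_W=\sum_{i\in W}b_i\bm y_i$, and
\begin{equation}\label{coeffs}
\sum_{i\in W}b_i=0,\qquad
|b_i|\le\frac3n,\qquad
\sum_{i\in W}b_i^2=\frac{|W\setminus U|}{|U|\,|W|}\le\frac{\gamma n}{(n/3)(2n/3)}=\frac{9\gamma}{2n}.
\end{equation}
Fix a unit vector $\bm v$. For $W=S$, we may subtract $\bm x$ from each point because the $b_i$ sum to zero. Cauchy--Schwarz and feasibility then give
\begin{equation}\label{sideS}
\langle\bm v,\bar{\bm y}_U-\bar{\bm y}_S\rangle^2
\le\sum_{i\in S}b_i^2\cdot\sum_{i\in S}\langle\bm v,\bm y_i-\bm x\rangle^2
\le\frac92c_1^2\gamma .
\end{equation}
For $W=T$, all the points are uncorrupted, so Cauchy--Schwarz and~\eqref{weighted}--\eqref{coeffs} give
\begin{equation}\label{sideT}
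\langle\bm v,\bar{\bm y}_U-\bar{\bm y}_T\rangle^2
\le\sum_{i\in T}b_i^2(1+q_i)\cdot\sum_{i\in T}\frac{\langle\bm v,\tilde{\bm y}_i\rangle^2}{1+q_i}
\le\left(\frac{9\gamma}{2n}+\frac9{n^2}\cdot\frac{\epsilon n}5\right)\frac{5n}4
\le\frac{63}8\gamma .
\end{equation}
Since $\sqrt{9/2}<2.2$ and $\sqrt{63/8}<3$, the triangle inequality yields $\|\bar{\bm y}_S-\bar{\bm y}_T\|_2\le(3+2.2c_1)\sqrt\gamma$.
\end{proof}

\begin{remark}\label{rem:statement}
Theorem~1 of~\cite{LDV} assumes $n\ge3.2\times10^4\,\frac{d\log d}\epsilon+11.2\times10^4\,\frac d\epsilon$ and $\bm h\in\{0,1\}^n$, and its error bound is $(4+3c_1)\sigma\sqrt{\alpha+\epsilon}$. It therefore follows from Theorem~\ref{thm:main}.

The statement in~\cite{LDV} refers to the $\bm x$-component of a solution, which the proof there takes to be the average~\eqref{estimate}. For binary $\bm h$ this choice preserves feasibility, because replacing $\bm x$ by $\bar{\bm y}_S$ lowers the matrix in~\eqref{obj} by $|S|(\bar{\bm y}_S-\bm x)(\bar{\bm y}_S-\bm x)^\top$. The convention cannot be dropped. If $P$ is the point mass at $\bm0$ and no point is changed, then $\bm h=\bm0$ together with any $\bm x$ of norm $c_1\sigma$ is a global minimizer, however small $\alpha+\epsilon$ is.
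\end{remark}

\begin{remark}
The proof in~\cite{LDV} shows that retaining exactly the inliers $T$ is feasible. This is the step that calls for matrix concentration, and the proof above shows that it is more than the theorem needs. For us the ball serves only to define the target $\bar{\bm x}^*$: part (ii) holds for any set $T$ of at least $(1-\alpha-\epsilon)n$ uncorrupted indices. When the target is the population mean, the ball plays no role, as the next corollary shows.
\end{remark}

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main}, the following holds with probability at least $0.95$. For every global minimizer of~\eqref{obj}, and for every feasible pair with $\|\bm h\|_0\le(\alpha+\epsilon)n$, the estimate~\eqref{estimate} satisfies
\[
\|\hat{\bm x}-\bm x^*\|_2\le(3.4+2.2c_1)\,\sigma\sqrt{\alpha+\epsilon}.
\]
\end{corollary}

\begin{proof}
Normalize as before and let $\bm m=\frac1n\sum_i\tilde{\bm y}_i$. Then $\E\|\bm m\|_2^2\le d/n\le\epsilon/800$. So with probability at least $0.95$ we have both $\|\bm m\|_2^2\le\epsilon/20$ and the first event in~\eqref{events}, which is the only one used in part (i).

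Now take $U=S\setminus C$. Again $|U|\ge(1-2\gamma)n\ge n/3$ and $|S\setminus U|\le\gamma n$, so~\eqref{sideS} holds. For $W=[n]$, the coefficients $b_i$ satisfy
\[
\bar{\bm y}_U-\bm m=\sum_{i=1}^nb_i\tilde{\bm y}_i,\qquad
|b_i|\le\frac3n,\qquad
\sum_{i=1}^nb_i^2=\frac{n-|U|}{n|U|}\le\frac{6\gamma}n .
\]
The computation in~\eqref{sideT} then gives $\|\bar{\bm y}_U-\bm m\|_2^2\le\frac54\big(6+\frac95\big)\gamma=\frac{39}4\gamma$. The claim follows from the triangle inequality and $\sqrt{39/4}+\sqrt{1/20}<3.4$.
\end{proof}

For $\alpha\le0.33$, the choice $\epsilon=\alpha/160$ is admissible and gives an error of at most $(3.5+2.3c_1)\sigma\sqrt\alpha$ once $n\ge1.28\times10^5\,d/\alpha$. This implies~\cite[Corollary~1]{LDV}.

\section{Conclusion}

We derived the guarantee of Liu, Deshmukh and Veeravalli for $\ell_0$ minimization from one weighted second moment bound on the clean samples. Thresholding the weights gives a sparse feasible solution, and inserting them into the Cauchy--Schwarz inequality gives the error bound. The weights are a device of the analysis only, so the estimator and its computational cost are unchanged.

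\end{document}
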